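\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\relb}{\mathbf{B}}
\newcommand{\mc}{\mathsf{MC}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\thick}{\mathsf{thick}}
\newcommand{\flux}{\mathsf{flux}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\xp}{\mathsf{XP}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\cowone}{\mathsf{coW[1]}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Neq}{\mathit{Neq}}

\title{The Tractability Frontier of Graph-Like\\ Fixed-Point Query Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

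\begin{document}
\maketitle

\begin{abstract}
We study model checking for least fixed-point logic, and for its fragment
Datalog, with the sentence as the parameter. Sentences are equality-free and are
written as systems of equations. Input relations have bounded arity, but recursive
predicates may have any arity. In analogy with Chen's first-order notion, we call a
set of sentences \emph{graph-like} if it is closed under replacing relation
symbols, under propositional rewriting, and under copying predicates. We classify
all computable graph-like sets by two computable measures, \emph{thickness} and
\emph{flux}. If thickness is bounded, model checking is fixed-parameter tractable.
If thickness is unbounded and flux is bounded, it is $\wone$-hard or
$\cowone$-hard, but can be done in fixed-parameter polynomial space. If flux is
unbounded, it is $\xp$-complete, and so unconditionally intractable. The tractable
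case rests on a rewriting theorem that needs no closure assumption: a sentence of
thickness $k$ can be effectively converted into an equivalent one with at most $k$
variables in each equation.
\end{abstract}

\section{Introduction}

Model checking asks whether a given sentence is true in a given finite structure.
In databases and in verification the sentence is usually small and the structure
is large. One therefore takes the sentence as a parameter and asks for
\emph{fixed-parameter tractability}: a running time that is polynomial in the
structure, with a degree that does not depend on the sentence~\cite{PY}. The basic
question is which sets of sentences admit such an algorithm.

Without recursion, and for input relations of bounded arity, much is known. There
are classifications for conjunctive queries~\cite{GSS,Grohe} and for quantified
conjunctive queries described by graphs~\cite{CD}. There are width measures and
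rewriting algorithms for full first-order logic~\cite{AW,CM}. Chen~\cite{Chen}
classified the \emph{graph-like} sets of first-order sentences, which are the sets
closed under replacing relation symbols and under some standard syntactic
transformations. Unless $\fpt=\wone$, such a set is tractable exactly when a
measure called \emph{thickness} is bounded on it. Chen offered the first-order
case as a basis for studying the logics of database theory and verification. Those
logics have recursion. In this article we take that step and treat least
fixed-point logic (LFP), with arbitrary nesting of least and greatest fixed points.

The new obstacle is the arity of recursive predicates. When it is unbounded, the
degree of the polynomial provably has to grow in general~\cite{PY}. Yet a predicate
of high arity can sometimes be factored into predicates of low arity, and
sufficient conditions for this are known in Datalog~\cite{NRSU}. Other upper bounds
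restrict the number of variables~\cite{Vardi}, the shape of the
rules~\cite{FJKPW}, or both the rules and the data~\cite{ABMS}. The closest
classification that involves recursion is that of Figueira and
Ramanathan~\cite{FR}, for conjunctive path queries extended by synchronous
relations between paths. There the query states which paths are synchronized. In
LFP, synchronization is implicit and has to be discovered. We know of no earlier
classification of this kind for LFP or for Datalog.

\medskip
\noindent{\bf Our approach.}
Consider two Datalog programs with a recursive predicate $P$ of arity $n$. Both
have the goal $\exists \bar x\,(\bigwedge_i I_i(x_i)\wedge P(\bar x))$. The first,
$\mathrm{Sync}_n$, advances $n$ walks in lockstep:
\[
P(\bar x)=\exists \bar y\,\Bigl(\bigwedge_i T_i(x_i)\ \vee\
\bigl(\bigwedge_i E_i(x_i,y_i)\wedge P(\bar y)\bigr)\Bigr).
\]
The second, $\mathrm{Nest}_n$, runs $n$ nested loops:
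\begin{align*}
P(\bar x)&=\bigwedge_i T_i(x_i)\ \vee\ \bigvee_m P_m(\bar x),\\
P_m(\bar x)&=\exists y_1\dots y_m\,\Bigl(E_m(x_m,y_m)\wedge
\bigwedge_{j<m}F_j(y_{j+1},y_j)\wedge P(y_1,\dots,y_m,x_{m+1},\dots,x_n)\Bigr).
\end{align*}
In both programs the recursion changes every argument, and the graph of every
finite unfolding is a forest. However, the first program expresses an intersection
problem for $n$ automata, while the second turns out to be equivalent to a program
with two variables per rule.

We separate the two by an infinite game played on the syntax. The game decides
whether two arguments of a predicate are \emph{linked}, meaning that the recursion
can be made to compare them. Two arguments can be linked without being connected in
any finite unfolding, provided that the recursion keeps renewing both of them.
\emph{Thickness} is defined from the treewidth of the resulting graphs, and it
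extends Chen's measure. \emph{Flux} counts how many values can be copied, along
disjoint paths, around a cycle of the recursion.

Our main theorem (Theorem~\ref{thm:main}) concerns computable graph-like sets of
equality-free sentences whose input relations have bounded arity. With the
measures taken after predicates of constant value are removed, there are exactly
three cases.
\begin{enumerate}
\item Thickness is bounded. Model checking is fixed-parameter tractable.
\item Thickness is unbounded and flux is bounded. Model checking is $\wone$-hard or
$\cowone$-hard, and it can be done in fixed-parameter polynomial space.
\item Flux is unbounded. Model checking is $\xp$-complete, so it is not
fixed-parameter tractable. No complexity assumption is needed.
\end{enumerate}
Consequently, unless $\fpt=\wone$, such a set is tractable if and only if it can be
effectively rewritten with boundedly many variables. The upper bounds hold for all
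sentences; only the lower bounds use the closure conditions. These conditions
include the laws of idempotence and absorption, which Chen's do not.
Section~\ref{sect:discussion} compares the two settings.

\medskip
\noindent{\bf Techniques.}
The rewriting algorithm turns a winning strategy \emph{against} a link into a
reduction of arity. It alternates two steps. One is Chen's distribution of
quantifiers over connected components. The other removes an argument from a
recursion by letting one player claim facts about it and the other challenge them,
a device that we adapt from Walukiewicz's work on pushdown games~\cite{Wal}. For
hardness, we turn a winning strategy \emph{for} a link into a protocol that
compares two strings, whatever quantifiers and fixed points it passes through. We
combine this protocol with the grid reduction of Grohe, Schwentick and
Segoufin~\cite{GSS}, and with a simulation of alternating machines in the style
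of~\cite{CKS,KAI}. The space bound uses Menger's theorem, the standard uncrossing
of cuts, and persistent variables, a notion familiar from the study of Datalog
boundedness~\cite{CGKV}.

\section{Preliminaries}

\subsection{Fixed-point logic}

Structures are finite, relational and non-empty. As in~\cite{Chen}, equality is not
built in.

\begin{definition}
A \emph{system} $S$ has finitely many \emph{predicates}, and for each predicate $P$
an equation
\[ P(X_P)=Q_PY_P\;M_P. \]
Here $Q_P\in\{\exists,\forall\}$, and $X_P$ (the \emph{formal variables}) and $Y_P$
are disjoint finite sets of variables. We put $V_P=X_P\cup Y_P$. The \emph{matrix}
$M_P$ is built by $\wedge$ and $\vee$ from $\top$, $\bot$ and \emph{items}. An item
is either
\begin{itemize}
\item a \emph{literal}, that is, an atom or negated atom with variables in $V_P$,
or
\item a \emph{call} $(R,g,p)$, where $R$ is a predicate, $g:X_R\to V_P$ is an
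injection, and $p\geq1$ is an integer \emph{priority}. Its variables, or
\emph{arguments}, are the elements of $g(X_R)$.
\end{itemize}
One predicate with no formal variables is the \emph{goal}. The \emph{width} of $S$
is $\max_P|V_P|$. The \emph{arity} of $S$ is the largest arity of a relation symbol
in a literal.
\end{definition}

A \emph{walk} from $P$ is a sequence of calls, where the first occurs in $M_P$ and
each later one occurs in the matrix of the predicate just called. A
\emph{closed walk} is a non-empty walk from a predicate to itself. A call $(R,g,p)$
\emph{carries} $g(x)$ to $x$. A walk carries $z$ to $z'$ if its calls do so in
succession; the empty walk carries each formal variable to itself. Predicates that
cannot be reached from the goal are always discarded.

On a structure $\relb$ with universe $B$, the meaning of $S$ is given by a game
between Eve and Adam. At a position $(P,a)$, where $a:X_P\to B$, the assignment is
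extended to $Y_P$, by Eve if $Q_P=\exists$ and by Adam otherwise. The players then
descend through $M_P$, Eve choosing at disjunctions and Adam at conjunctions. At a
literal or a constant the play ends, and Eve wins if it is true. At a call
$(R,g,p)$ the play continues from $(R,a\circ g)$. Eve wins an infinite play if the
largest priority that occurs infinitely often is even. The relation defined by $P$
consists of the assignments from which Eve wins, and $\relb\models S$ if she wins
from the goal.

This is LFP in equational form; see~\cite{Gradel} for the correspondence between
LFP and parity games. To translate a sentence in negation normal form, introduce a
predicate for each fixed-point subformula and each quantifier block, and pass
parameters as arguments. A call with repeated arguments is removed by specializing
the called predicate to that pattern. Conversely, a system of width $k$ can be
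written with nested simultaneous fixed points and $k$ variables. A \emph{Datalog
system} has only existential quantifiers, positive literals and priority $1$.

We use three standard facts.
\begin{description}
\item[(F1)] The game is positionally determined~\cite{EJ}, and the defined
relations satisfy the equations.
\item[(F2)] The defined relations are preserved by each of these operations:
replacing a right-hand side by a logically equivalent positive formula, where calls
with different priorities count as different relations; naming a subformula by a
new predicate that is called with priority $1$; replacing a call of priority $p$ to
a quantifier-free equation by its matrix, with all priorities raised to at least
$p$; and replacing a call by its truth value.
\item[(F3)] Parity games with $n$ positions and $d$ priorities can be solved in
time $f(d)n^{O(1)}$ for a computable $f$~\cite{CJKLS}. Hence $\relb\models S$ can
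be decided in time $f(S)|\relb|^{O(k+1)}$, where $k$ is the width of $S$ and $f$ is
computable.
\end{description}

\subsection{Graph-like sets}

The following two transformations preserve logical equivalence.
\begin{itemize}
\item[($\zeta$)] Replace a matrix by a propositionally equivalent positive
combination of items that occur in it.
\item[($\eta$)] Copy predicates. That is, pass from $S$ to a system $S'$ for which
there is a map $h$ from the predicates of $S'$ to those of $S$, sending goal to
goal, such that applying $h$ to all predicate symbols turns the equation of each
$P$ into the equation of $h(P)$.
\end{itemize}
As in~\cite{Chen}, \emph{replacement} changes any occurrences of relation symbols
to other symbols of the same arity.

\begin{definition}
A set of systems is \emph{graph-like} if it is closed under $(\zeta)$, $(\eta)$ and
replacement.
\end{definition}

A predicate is \emph{trivial} if Eve loses from it when every literal is replaced
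by $\top$, or wins from it when every literal is replaced by $\bot$. This is
decidable, since values of variables play no role in those games. A trivial
predicate is false everywhere or true everywhere, on all structures. We write
$S^\circ$ for the equivalent system in which calls to trivial predicates are
replaced by the corresponding constants; if the goal is trivial, $S^\circ$ is a
single constant equation. We put $\Phi^\circ=\{S^\circ\mid S\in\Phi\}$.

\subsection{Graphs and parameterized complexity}

We write $\tw(H)$ for the treewidth of a graph $H$. To \emph{eliminate} a vertex is
to turn its neighborhood into a clique and delete it. If $\tw(H)<k$ and $X$ is a
clique of $H$, then the vertices outside $X$ can be eliminated in some order so
that each has fewer than $k$ neighbors when it is eliminated. By the excluded grid
theorem~\cite{RS}, for every $k$ there is a number $w(k)$ such that every graph of
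treewidth at least $w(k)$ has the $k\times k$ grid as a minor.

For a set $\Phi$ of systems, $\mc(\Phi)$ is the problem of deciding, given $S$ and
$\relb$, whether $S\in\Phi$ and $\relb\models S$. The parameter is $S$. We use the
uniform classes $\fpt$, $\wone$ and $\xp$, and hardness is under many-one
FPT-reductions~\cite{FG}. The time hierarchy theorem gives $\fpt\neq\xp$.

\section{Thickness}\label{sect:thickness}

In this section we define links, thickness and flux, and we prove that thickness
bounds the number of variables that a system needs.

\begin{definition}
The \emph{link game} of $S$ is played by Prover and Refuter. Its positions are the
triples $(P,u,v)$, where $u,v\in X_P$ are distinct. At $(P,u,v)$, Prover chooses a
\emph{route}. This consists of distinct variables $u=w_0,w_1,\dots,w_r=v$ with
$w_1,\dots,w_{r-1}\in Y_P$, and items $\alpha_1,\dots,\alpha_r$ of $M_P$ such that
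$\alpha_i$ contains $w_{i-1}$ and $w_i$. She loses if there is no route. Refuter
then chooses an index $i$.
\begin{itemize}
\item If $\alpha_i$ is a literal, Prover wins.
\item If $\alpha_i$ is a call $(R,g,p)$, the play continues from
$(R,g^{-1}(w_{i-1}),g^{-1}(w_i))$. This move \emph{renews the left side} if $i>1$,
and it \emph{renews the right side} if $i<r$.
\end{itemize}
Prover wins an infinite play if both sides are renewed infinitely often. We say
that $u$ and $v$ are \emph{linked} in $P$ if she wins from $(P,u,v)$.
\end{definition}

This is a generalized B\"uchi game on a finite graph. So the link relation is
computable, and Prover has a computable finite-memory strategy that wins from all
linked pairs. The relation is symmetric.

The \emph{link graph} $G_P$ has vertex set $V_P$. Two variables are adjacent if
they occur together in a literal of $M_P$, or if a call of $M_P$ carries them to a
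linked pair. A finite prefix of a play does not affect its winner. Hence
$u,v\in X_P$ are linked if and only if $G_P$ has a path from $u$ to $v$ whose inner
vertices lie in $Y_P$.

\begin{definition}
Let $K$ be a connected component of $G_P[Y_P]$, and let $N(K)\subseteq X_P$ be its
neighborhood in $G_P$. Let $H_{P,K}$ be the graph $G_P[K\cup N(K)]$ with $N(K)$
made into a clique. The \emph{thickness} of $S$ is
\[ \thick(S)=\max_{P,K}\,\bigl(1+\tw(H_{P,K})\bigr), \]
where the maximum of the empty set is $0$.
\end{definition}

\begin{definition}
Place $k$ tokens on distinct formal variables of $P$, and let $(R,g,p)$ be a call
of $M_P$. A \emph{transfer} along this call consists of $k$ disjoint paths in
$G_P$, one for each token. Each path starts at its token, has all its other
vertices in $Y_P$, and ends at an argument $g(x)$ of the call. The token is then
placed on $x\in X_R$. A path may be a single vertex; otherwise the token
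\emph{moves}.

A \emph{$k$-relay} is a closed walk together with successive transfers along its
calls, in which each of $k$ tokens moves at least once and returns to its initial
variable. The \emph{flux} of $S$, written $\flux(S)$, is the largest $k$ for which
$S$ has a $k$-relay, or $0$ if there is none.
\end{definition}

Both measures are computable by finite searches.

\begin{example}
In $\mathrm{Sync}_n$, the route $x_i,y_i,y_j,x_j$ renews both sides, so all formal
variables of $P$ are linked. The paths $x_iy_i$ give an $n$-relay.

In $\mathrm{Nest}_n$, no two formal variables are linked. From $(P,x_i,x_j)$ with
$i<j$, Prover must move to some $(P_m,x_i,x_j)$. If $m\geq j$, then $x_i$ occurs in
no item and she loses. If $m<j$, then $x_j$ occurs only in the call. Refuter picks
the last item of the route, and reaches $(P,x_l,x_j)$ with $l<j$ without renewing
the right side. Thus the edges of $G_{P_m}$ form the path $x_m,y_m,\dots,y_1$, and
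$\thick(\mathrm{Nest}_n)=2$.
\end{example}

\begin{prop}\label{prop:clique}
A set of pairwise linked formal variables of a predicate has at most $\thick(S)$
elements. Moreover, $\flux(S)\leq\thick(S)$.
\end{prop}

\begin{proof}
We use induction on the distance of the predicate from the goal, which has no
formal variables. Let $U\subseteq X_R$ be pairwise linked, and take a call
$(R,g,p)$ in $M_P$ with $P$ closer to the goal. Then $g(U)$ is a clique of $G_P$.
If it meets $Y_P$, it is a clique of some $H_{P,K}$, and the bound follows.
Otherwise it is a pairwise linked subset of $X_P$, and the induction hypothesis
applies.

Next, take two tokens of a relay. Prover follows the relay. Her route is the path
of the first token, then the call, then the reversed path of the second token. If
Refuter picks an edge of one of the paths, she switches to her winning strategy for
that edge. If he always picks the call, both sides are renewed infinitely often. So
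the tokens sit on pairwise linked variables.
\end{proof}

\begin{theorem}\label{thm:rewrite}
There is an algorithm that converts any system $S$ into an equivalent system of
width at most $\thick(S)$. If $S$ is a Datalog system, so is the output.
\end{theorem}

We prove this through a normal form. Let $C_P$ be the graph on $V_P$ in which two
variables are adjacent if they occur together in an item of $M_P$. The equation of
$P$ is \emph{tight} if $Y_P=\emptyset$, or if $C_P[Y_P]$ is connected and every
formal variable has a neighbor in $Y_P$. A system is \emph{normal} if all its
equations are tight and any two formal variables of any predicate are linked. In a
normal system, $G_P=C_P$.

\begin{theorem}\label{thm:normal}
There is an algorithm that converts any system $S$ into an equivalent normal system
$S^*$ with $\thick(S^*)\leq\thick(S)$ and $\flux(S^*)\leq\flux(S)$. If $S$ is a
Datalog system, so is $S^*$.
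\end{theorem}

The two measures will be controlled by the following notion. We say that $S'$ is a
\emph{minor} of $S$ if there is a map $h$ from the predicates of $S'$ to those of
$S$ such that, for each predicate $P$ of $S'$:
\begin{itemize}
\item $X_P\subseteq X_{h(P)}$ and $Y_P\subseteq Y_{h(P)}$;
\item the variables of each literal of $M_P$ occur together in a literal of
$M_{h(P)}$, or some non-empty walk from $h(P)$ carries them to variables that occur
together in a literal;
\item for each call $(R,g,p)$ of $M_P$, some walk from $h(P)$ to $h(R)$ carries
$g(x)$ to $x$ for all $x\in X_R$, and this walk is non-empty if
$Y_P\neq\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:minor}
If $S'$ is a minor of $S$, then $\thick(S')\leq\thick(S)$ and
$\flux(S')\leq\flux(S)$.
\end{lemma}

\begin{proof}
Prover can copy a winning strategy from $S'$ to $S$. At a predicate $P$ with
$Y_P\neq\emptyset$, she uses the same sequence of variables, and replaces each item
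by the corresponding literal or by the first call of the corresponding walk. After
Refuter's choice, she follows the rest of that walk by routes with $r=1$. If
$Y_P=\emptyset$, her route in $S'$ has one item, and she follows the whole walk in
this way. Routes with $r=1$ renew nothing, so the two plays have the same renewals.

Hence a pair linked in $P$ is linked in $h(P)$. It follows that $G_P$ is a subgraph
of $G_{h(P)}$ whenever $Y_P\neq\emptyset$. Each graph $H_{P,K'}$ of $S'$ is then a
subgraph of $H_{h(P),K}$, where $K$ is the component that contains $K'$. This
proves the first inequality.

Given a relay of $S'$, replace each call by its walk. Use the given transfer along
the first call of the walk, and let no token move along the others. An empty walk
occurs only where $Y_P=\emptyset$, and there no token moves. The result is a relay
of $S$.
\end{proof}

A \emph{trap} is a set $Z$ of positions of the link game with the following
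property. Whenever $(P,u,v)\in Z$, and an item of $M_P$ contains $u$ and a variable
$t\in\{v\}\cup Y_P$, that item is a call $(R,g,p)$ with
$(R,g^{-1}(u),g^{-1}(t))\in Z$. Thus Refuter can stay in a trap without renewing
the left side.

\begin{lemma}\label{lem:notrap}
If all equations of $S$ are tight and $S$ has no non-empty trap, then $S$ is
normal.
\end{lemma}

\begin{proof}
Assign ranks inductively. A position $(P,u,v)$ has rank at most $n+1$ if some item
contains $u$ and a variable $t\in\{v\}\cup Y_P$, and this item is a literal or is a
call $(R,g,p)$ such that $(R,g^{-1}(u),g^{-1}(t))$ has rank at most $n$. The
positions without a rank form a trap, so every position has a rank.

At $(P,u,v)$, let Prover begin her route with the item that witnesses the rank, and
with $w_1=t$. If $t\in Y_P$, tightness lets her complete the route. If Refuter
picks the first item, she wins or the rank decreases. If he picks another item, the
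left side is renewed. So from every position she can force a win or a renewal of
the left side. By symmetry, the same holds for the right side. She wins by
alternating between these two aims.
\end{proof}

The next lemma is the main step of the algorithm.

\begin{lemma}\label{lem:trap}
From a system $S$ with a non-empty trap, one can compute an equivalent minor in
which some predicate $P$ is deleted, all new predicates have fewer formal variables
than $P$, and every other predicate keeps its sets $X$ and $Y$.
\end{lemma}

\begin{proof}
Let $Z$ be a non-empty trap. For $t\in X_R$ put
\[ W(R,t)=\{x\in X_R\mid (R,t,x)\notin Z\}, \]
and note that $t\in W(R,t)$. Call the pair $(R,t)$ \emph{active} if
$W(R,t)\neq X_R$. Choose an active pair $(P,u)$ with $|X_P|$ as large as possible,
and put $W=W(P,u)$.

Let $(R,t)$ be active. An item of $M_R$ that contains $t$ is \emph{static} if all
its variables lie in $W(R,t)$, and \emph{moving} otherwise. By the definition of a
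trap, a moving item is a call $(R',g,p)$, and for $t'=g^{-1}(t)$ we have
\begin{equation}\label{eq:moving}
(R',t')\text{ is active}\quad\text{and}\quad g(W(R',t'))\subseteq W(R,t).
\end{equation}
Indeed, every argument $g(x)$ outside $W(R,t)$ yields $(R',t',x)\in Z$, and a
moving item has such an argument. So once a play starts to follow moving calls from
$P$, every static item that it meets speaks only about the original values of $W$.

\emph{Construction.} A \emph{frame} is a tuple $(R,t,\theta,m)$, where $(R,t)$ is
active, $\theta:W(R,t)\to W$ is an injection, and $m$ is a priority. The initial
frame is $F_0=(P,u,\id,1)$. The \emph{successor} of $(R,t,\theta,m)$ along a moving
call $(R',g,p)$ is $(R',t',\theta\circ g,\max(m,p))$, which is well defined
by~\eqref{eq:moving}. We consider only the finitely many frames that are reachable
from $F_0$. The \emph{exit} of a static item in a frame is obtained by renaming its
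variables by $\theta$ and, if it is a call, raising its priority to at least $m$.
Let $\mathcal E$ be the set of all exits. Their variables lie in $W$.

For each frame $F=(R,t,\theta,m)$ and each $A\subseteq\mathcal E$, introduce a
predicate $F_A$ with formal variables $X_R\setminus\{t\}$ and quantifier block
$Q_RY_R$. Its matrix is obtained from $M_R$ as follows.
\begin{itemize}
\item A static item becomes $\top$ if its exit is in $A$, and $\bot$ otherwise.
\item A moving call becomes a call of the same priority to $F'_A$, where $F'$ is
the successor frame. The argument $t$ is omitted.
\item An item that does not contain $t$ is unchanged.
\end{itemize}
Replace the equation of $P$ by
\begin{equation}\label{eq:claim}
P(X_P)=\bigvee_{A\subseteq\mathcal E}\Bigl((F_0)_A(X_P\setminus\{u\})\wedge
\bigwedge_{\alpha\in A}\alpha\Bigr),
\end{equation}
where the call to $(F_0)_A$ has priority $1$. Call the resulting system $S_1$.

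\emph{Equivalence.} Suppose that a player has a winning strategy $\sigma$ in $S$.
We show that the same player wins in $S_1$. The player maintains a \emph{shadow
play} of $S$ that is consistent with $\sigma$, and copies moves between the two
plays in all equations other than~\eqref{eq:claim}.

Suppose that the real play enters~\eqref{eq:claim}, with both plays at $(P,a)$.
Call an exit \emph{attainable} if the shadow play has a continuation, consistent
with $\sigma$, that follows zero or more moving calls from $F_0$ and then reaches a
static item with that exit. In a frame $(R,t,\theta,m)$ on such a continuation, the
variables of $W(R,t)$ have the values $a\circ\theta$. So the static item and its
exit, the latter evaluated under $a$, have the same truth value if they are
literals, and lead to the same position if they are calls. In the second case the
priority of the exit is the largest priority of the continuation.

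If the player is Eve, she takes $A$ to be the set of attainable exits. If Adam
selects an exit, she extends the shadow play by a continuation that attains it. If
he selects the call to $(F_0)_A$, she resumes copying. Any static item that is then
met in the frames has been replaced by $\top$.

If the player is Adam, he is given a set $A$. If it contains an attainable exit, he
selects one and extends the shadow play accordingly. Otherwise he selects the call
to $(F_0)_A$ and resumes copying. Any static item that is then met in the frames
has been replaced by $\bot$.

A finite play therefore ends either at one of these constants, in the player's
favor, or together with the shadow play and with the same outcome. In an infinite
play, the priorities are obtained from those of the shadow play by replacing finite
segments by their maxima and by inserting isolated occurrences of $1$. In every
case the player wins. By determinacy, $S_1$ is equivalent to $S$.

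\emph{Deleting $P$.} Every call in~\eqref{eq:claim} has fewer than $|X_P|$
arguments, so none is a call to $P$. Also, $P$ is not the goal. By (F2), we may
substitute~\eqref{eq:claim} for all calls to $P$ and delete $P$. Each new predicate
has $|X_R|-1<|X_P|$ formal variables, by the choice of $P$.

The result is a minor of $S$. Map $F_A$ to the predicate of the frame $F$, and map
old predicates to themselves. Every item that was not introduced by the
substitution corresponds to a single item of $S$. A substituted call to $(F_0)_A$
corresponds to the call to $P$ that it replaces. A substituted exit corresponds to
that call to $P$, followed by the moving calls that lead to its frame, followed by
its static item.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Repeat the following steps for as long as one of them applies.

\emph{Step 1.} Suppose that the equation of $P$ is not tight. Assume that
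$Q_P=\exists$; the other case is dual. Put $M_P$ into disjunctive normal form and
distribute the quantifiers over the disjunction. In each disjunct, and for each
component $K$ of $C_P[Y_P]$, collect the items that meet $K$, if there are any.
Name the formula $\exists K$(conjunction of these items) by a new predicate, whose
formal variables are the neighbors of $K$ in $C_P$. The equation of $P$ becomes
quantifier-free. By (F2), the new system is equivalent to the old one. It is a
minor: map the new predicates to $P$, and use empty walks for the calls to them.

\emph{Step 2.} If all equations are tight and there is a non-empty trap, apply
Lemma~\ref{lem:trap}.

Give each predicate the weight $(|X_P|,|Y_P|)$, ordered lexicographically. Each
step replaces one weight by finitely many smaller ones. For Step~1, this is because
either there are several components, or some formal variable has no neighbor in the
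only component. The multiset ordering is well-founded, so the process stops. The
final system is normal by Lemma~\ref{lem:notrap}, and Lemma~\ref{lem:minor} gives
the two inequalities. Both steps take Datalog systems to Datalog systems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rewrite}]
Let $k=\thick(S)$ and compute $S^*$. By Proposition~\ref{prop:clique}, every
predicate of $S^*$ has at most $k$ formal variables. It remains to treat the
equations with $Y_P\neq\emptyset$; by duality assume that $Q_P=\exists$. By
normality, $H_{P,Y_P}$ has vertex set $V_P$, the set $X_P$ is a clique in it, and
so is the variable set of each item. Its treewidth is less than $k$.

We now use variable elimination, as in~\cite{KV,Chen}. Put $M_P$ into disjunctive
normal form and treat each disjunct separately. Order $Y_P$ so that each variable
has fewer than $k$ neighbors when it is eliminated from $H_{P,Y_P}$. For each $y$
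in this order, replace the conjuncts that contain $y$ by a call to a new predicate
defined as $\exists y$(their conjunction). The variable sets of the conjuncts
remain cliques of the current graph. So every new equation has at most $k$
variables, and the equation of $P$ ends up quantifier-free.
\end{proof}

\section{Graph-like queries}

In this section we state the classification. Its proof refers forward to the main
theorems of Sections~\ref{sect:hardness} and~\ref{sect:space}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Phi$ be a computable graph-like set of systems of bounded arity. Exactly one
of the following holds.
\begin{enumerate}
\item $\Phi^\circ$ has bounded thickness. Then $\mc(\Phi)$ is in $\fpt$.
\item $\Phi^\circ$ has unbounded thickness and bounded flux. Then $\mc(\Phi)$ is
$\wone$-hard or $\cowone$-hard, and it is decidable in space
$f(S)|\relb|^{O(1)}$ for a computable $f$.
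\item $\Phi^\circ$ has unbounded flux. Then $\mc(\Phi)$ is $\xp$-complete, and so
it is not in $\fpt$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases are exclusive by Proposition~\ref{prop:clique}. In the first case, apply
Theorem~\ref{thm:rewrite} to $S^\circ$ and then use (F3). Membership in $\xp$
always holds, by (F3). The lower bounds are Theorem~\ref{thm:hardness}, and the
space bound is Theorem~\ref{thm:space} applied to $S^\circ$.
\end{proof}

\begin{corollary}
Assume that $\fpt\neq\wone$, and let $\Phi$ be as in Theorem~\ref{thm:main}. The
following are equivalent:
\begin{enumerate}
\item $\mc(\Phi)$ is in $\fpt$;
\item $\Phi^\circ$ has bounded thickness;
\item for some $k$, an algorithm converts each member of $\Phi$ into an equivalent
system of width at most $k$.
\end{enumerate}
If $\Phi$ consists of Datalog systems, the systems in (3) can be taken to be
Datalog systems.
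\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main}, Theorem~\ref{thm:rewrite} and (F3), in that order.
\end{proof}

\begin{corollary}
Let $\Phi$ be as in Theorem~\ref{thm:main}, and assume that there is no constant
$c$ with $\mathsf P\subseteq\mathsf{DSPACE}(n^c)$. Then $\mc(\Phi)$ is decidable in
space $f(S)|\relb|^{O(1)}$ for a computable $f$ if and only if $\Phi^\circ$ has
bounded flux.
\end{corollary}

\begin{proof}
Bounded flux suffices by Theorem~\ref{thm:space}. If flux is unbounded, consider
the problem of deciding whether a machine $M$ accepts $x$ within $|x|^d$ steps,
with parameter $(M,d)$. It is in $\xp$, so it reduces to $\mc(\Phi)$. The space
bound would place all its slices in $\mathsf{DSPACE}(n^c)$ for a single $c$.
\end{proof}

Computability of $\Phi$ is used only to test membership and to search $\Phi$ for
suitable systems. Without it, the same proofs give non-uniform algorithms and
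reductions, as in~\cite{Chen}.

\section{Hardness}\label{sect:hardness}

In this section we prove the two lower bounds.

\begin{theorem}\label{thm:hardness}
Let $\Phi$ be a computable graph-like set of systems of bounded arity.
\begin{enumerate}
\item[(a)] If $\Phi^\circ$ has unbounded thickness, then $\mc(\Phi)$ is
$\wone$-hard or $\cowone$-hard. If $\Phi$ consists of Datalog systems, it is
$\wone$-hard.
\item[(b)] If $\Phi^\circ$ has unbounded flux, then $\mc(\Phi)$ is $\xp$-hard.
\end{enumerate}
\end{theorem}

We first show that the closure conditions allow us to choose matrices freely
(Lemma~\ref{lem:variant}). We then show that every edge of a link graph can be used
to compare two values (Lemma~\ref{lem:tests}). Both reductions are built from these
comparisons.

A \emph{copy} of $P$ is a new predicate with the same $X_P$, $Y_P$ and $Q_P$. An
\emph{expression at $P$} is a positive combination of constants, of literals of
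$M_P$ with any relation symbols substituted, and of calls of $M_P$ redirected to
copies of their targets. A \emph{variant} of $S$ is a system whose predicates are
copies of predicates of $S$, whose goal is a copy of the goal, and in which the
matrix of each copy of $P$ is an expression at $P$.

\begin{lemma}\label{lem:variant}
Let $S$ have a non-trivial goal, and let $S'$ be a variant of $S^\circ$. One can
compute a system $S''$, obtained from $S$ by $(\zeta)$, $(\eta)$ and replacement,
such that $\relb\models S'$ if and only if $\relb''\models S''$. Here $\relb''$
expands $\relb$ by empty and full relations that are determined by $S''$.
\end{lemma}

\begin{proof}
For a predicate $P$ of $S$, let $N_1,\dots,N_n$ be the matrices of its copies in
$S'$. In each $N_j$, restore the original relation symbols and predicates, and
replace each constant by $M_P$. By $(\zeta)$, rewrite $M_P$ as
\[ M_P\vee\bigvee_{j}(M_P\wedge N_j). \]
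By $(\eta)$, create the copies used in $S'$, and two more copies $P^\top$ and
$P^\bot$ of every predicate. To \emph{switch on} a subformula means to direct its
calls to the $\top$-copies, and to give its literals fresh symbols that are
interpreted so as to make them true. \emph{Switching off} is dual.

Switch on the whole matrix of each $P^\top$, and switch off that of each $P^\bot$.
If $P$ is not trivial, then $P^\top$ is true everywhere and $P^\bot$ is false
everywhere. By (F1), an occurrence of $M_P$ is then true if it is switched on, and
false if it is switched off. In the $j$th copy of $P$, switch on the occurrence of
$M_P$ next to $N_j$, and switch off all the other displayed disjuncts. Within
$N_j$, use the symbols and calls of $S'$, and obtain its constants by switching. By
(F2), this copy defines the same relation as in $S'$.
\end{proof}

A variable $a\in V_P$ \emph{reaches a literal} if it occurs in a literal of $M_P$,
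or if some walk from $P$ carries it to a variable that occurs in a literal. Every
endpoint of an edge of $G_P$ reaches a literal. To see this for a linked pair, let
Refuter always pick the first item. The left side is never renewed, so a play won
by Prover must end at a literal.

\begin{lemma}\label{lem:tests}
Given a system $S$, a finite set of function names that includes $\id$, and a
finite set of set names, one can compute equations for finitely many copies of
predicates of $S$, together with the following expressions at each $P$:
\begin{itemize}
\item $[a\in U]$ and $[a\notin U]$, for each set name $U$ and each $a\in V_P$ that
reaches a literal;
\item $[f(a)=f'(b)]$ and $[f(a)\neq f'(b)]$, for all function names $f,f'$ and each
edge $ab$ of $G_P$.
\end{itemize}
These have the following property. Let $D$ be the set of binary strings of length
at most $\ell$, and interpret the names by functions $D\to D$ and subsets of $D$.
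Then there is a structure with universe $D$ on which every expression has the
meaning that its notation indicates. Each relation of this structure is computable
in time polynomial in $|D|$, with a degree that depends only on the arity of $S$.
\end{lemma}

\begin{proof}
\emph{Membership.} Take a walk that carries $a$ to a literal. Use a fresh copy of
each predicate on the walk, whose matrix is just the next call or the final
literal. Give that literal a fresh symbol, interpreted so that the literal tests
the required property of $a$. The quantifiers on the way are vacuous.

\emph{Construction of the comparisons.} Fix a finite-memory winning strategy for
Prover. A \emph{state} is a position of the link game together with a memory value,
which can be reached under this strategy from a linked pair. Every cycle of states
renews both sides, since otherwise Refuter could win by repeating it.

Let $\tail$ delete the first letter of a non-empty string, and let
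$\tail(\varepsilon)=\varepsilon$. A \emph{term} is either a function name $f$,
which is \emph{plain}, or $\tail\circ f$, which is \emph{marked}. For each state
$\sigma$ at a position $(P,u,v)$ and all terms $s,t$, we introduce copies
$\Eq_{\sigma,s,t}$ and $\Neq_{\sigma,s,t}$ of $P$. They are intended to define
$s(u)=t(v)$ and $s(u)\neq t(v)$.

Let $\alpha$ be an item that contains $a$ and $b$. If it is a call, suppose that we
are also given a state $\tau$ at the position to which it carries $a$ and $b$. We
define an expression $E$ that is intended to mean $s(a)=t(b)$.
\begin{enumerate}
\item If $\alpha$ is a literal, then $E$ is $\alpha$ with a fresh symbol,
interpreted so that $E$ has this meaning.
\item If $\alpha$ is a call and $s$ or $t$ is marked, then $E$ is $\alpha$
redirected to $\Eq_{\tau,s,t}$.
\item If $\alpha$ is a call and both terms are plain, then $E$ is
\[
\bigl([s(a)=\varepsilon]\wedge[t(b)=\varepsilon]\bigr)\vee\bigvee_{c\in\{0,1\}}
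\bigl([s(a)\text{ begins with }c]\wedge[t(b)\text{ begins with }c]\wedge\alpha'\bigr),
\]
where $\alpha'$ is $\alpha$ redirected to $\Eq_{\tau,\tail\circ s,\tail\circ t}$.
The bracketed parts are membership expressions for additional set names.
\end{enumerate}
Let $\overline E$ be the De Morgan dual of $E$, with complemented tests and with
$\Neq$ in place of $\Eq$.

Now let Prover's route at $\sigma$ be $w_0,\dots,w_r$, with items
$\alpha_1,\dots,\alpha_r$. Put $s_0=s$, $s_r=t$, and $s_i=\id$ for $0<i<r$. Let
$E_i$ be the expression for $s_{i-1}(w_{i-1})=s_i(w_i)$, built from $\alpha_i$ and
from the state that follows Refuter's choice of $i$. The matrices are as follows.
\[
\begin{array}{c|cc}
 & \Eq_{\sigma,s,t} & \Neq_{\sigma,s,t}\\[2pt]\hline
\rule{0pt}{14pt}Q_P=\exists & \bigwedge_iE_i &
\bigvee_j\bigl(\overline E_j\wedge\bigwedge_{i\neq j}E_i\bigr)\\[4pt]
Q_P=\forall & \bigwedge_j\bigl(E_j\vee\bigvee_{i\neq j}\overline E_i\bigr) &
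\bigvee_i\overline E_i
\end{array}
\]

\emph{Correctness.} Call the calls produced by rule~2 \emph{idle}. An idle call
never marks a term, and it makes the term of each renewed side plain. A cycle of
idle calls would renew both sides, so both terms would become plain, and then the
next call could not be idle. Hence the idle calls form an acyclic graph.

We show that $\Eq_{\sigma,s,t}$ and $\Neq_{\sigma,s,t}$ are correct on all
assignments in which $s(u)$ or $t(v)$ has length at most $n$. The proof is by
induction on $n$ and, for fixed $n$, along the acyclic graph of idle calls. It uses
only that the equations hold (F1), so priorities play no role. By the induction
hypothesis, $E_i$ and $\overline E_i$ are correct whenever one of the two strings
that they compare has length at most $n$. For rule~3, note that the value of the
call matters only if both strings are non-empty, and then their tails are shorter.

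Put $z_i=s_i(w_i)$, and assume by symmetry that $|z_0|\leq n$. Call $i$ a
\emph{break} if $z_{i-1}\neq z_i$. For any values of the inner variables, all
comparisons up to and including the first break are correct, since they involve the
string $z_0$. So $\bigwedge_iE_i$ is true, and $\bigvee_i\overline E_i$ is false,
exactly when there is no break. Some values of the inner variables give no break if
and only if $z_0=z_r$. This settles these two entries of the table.

Consider the other two entries. If $z_0\neq z_r$, give all inner variables the
value $z_0$. Then all comparisons are correct, and $r$ is the only break. So the
existential matrix is true and the universal one is false, as required. Now let
$z_0=z_r$, and take any values of the inner variables. If there is no break, all
comparisons are correct. Otherwise the first and the last break are distinct, and
both are evaluated correctly, since each involves the string $z_0=z_r$. In either
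case the existential matrix is false and the universal one is true. This completes
the induction.

Finally, for an edge $ab$ of $G_P$, take an item that witnesses it and, if this is
a call, the initial state at the linked pair. The expressions $E$ and $\overline E$
for the terms $f,f'$ are the required ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}(a)]
Let $k\geq2$, and take $S\in\Phi$ with $\thick(S^\circ)>w(k)+2k^2$. We work in
$S^\circ$. Since $\tw(H_{P,K})\leq\tw(G_P[K])+|N(K)|$, there are $P$ and $K$ with
$\tw(G_P[K])\geq w(k)$ or $|N(K)|\geq2k^2$.

Consider a walk from the goal to a predicate $R$. Each variable of $V_R$ is
quantified at $R$, or is carried to $R$ from the place on the walk where it is
quantified. We claim that we can choose the walk and a set $U\subseteq V_R$ so that
$G_R[U]$ has a $k\times k$ grid minor, and all variables of $U$ have the same
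quantifier $Q$. If $\tw(G_P[K])\geq w(k)$, take $R=P$ and $U=K$. Otherwise, note
that the variables of $N(K)$ are pairwise linked in $P$. Take a walk from the goal
to $P$, and let $R$ be the predicate in which its last call occurs. The arguments
that correspond to $N(K)$ form a clique of $G_R$, and at least $k^2$ of them have
the same quantifier.

One of the two quantifiers arises in this way for infinitely many $k$, and hence
for all $k$. Fix it as $Q$. Given $k$, suitable $S$, walk and $U$ can be found by
searching $\Phi$.

We reduce from the $k$-clique problem as in~\cite{GSS}. Encode the vertices of the
input graph by strings of a common logarithmic length, and let $D$ consist of the
strings of at most twice that length. Let $f_1$ and $f_2$ extract the two
components from the code of a pair. Let $U_{ij}\subseteq U$ be the branch sets of
the grid minor. Let $\Gamma$ be the conjunction of the following expressions at $R$
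from Lemma~\ref{lem:tests}:
\begin{itemize}
\item $[a=b]$ for each edge $ab$ inside a branch set;
\item $[f_1(a)=f_1(b)]$ for one edge $ab$ between $U_{ij}$ and $U_{i,j+1}$, for all
$i$ and all $j<k$;
\item $[f_2(a)=f_2(b)]$ for one edge $ab$ between $U_{ij}$ and $U_{i+1,j}$, for all
$i<k$ and all $j$;
\item for each $a\in U_{ij}$, the test that $a$ encodes a pair of adjacent vertices
if $i\neq j$, and a pair of equal vertices if $i=j$.
\end{itemize}
In a satisfying assignment, the variables of $U_{ij}$ all encode $(v_i,v_j)$, for
some vertices $v_1,\dots,v_k$ that are pairwise adjacent. Conversely, every
$k$-clique gives such an assignment.

Build a variant with a fresh copy of each predicate on the walk. The matrix of each
copy except the last is the call to the next one. The last has matrix $\Gamma$ if
$Q=\exists$, and the dual expression $\overline\Gamma$ if $Q=\forall$. Add the
equations of Lemma~\ref{lem:tests}. All quantifiers on the walk other than those of
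$U$ are vacuous. So the variant says $\exists U\,\Gamma$ or
$\forall U\,\overline\Gamma$, which means that there is, or is not, a $k$-clique.
Lemma~\ref{lem:variant} turns the variant into a member of $\Phi$ that does not
depend on the input graph. As the arity is bounded, this is an FPT-reduction from
the clique problem or from its complement. For Datalog systems, $Q=\exists$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}(b)]
Fix a problem in $\xp$. From a value of the parameter one can compute a number $k$
and an alternating machine that decides the corresponding instances, halts on every
computation path, and uses $(k-1)\lceil\log n\rceil$ bits of work tape~\cite{CKS}.
Represent its configurations by a control state and $k$ registers. One register
holds the position of the input head. Each of the others holds a block of
$\lceil\log n\rceil$ tape cells and a pointer into that block. The control state
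records which block contains the work head. The registers range over a set $D$ of
strings with $|D|\leq n^{O(1)}$, where the exponent is an absolute constant.

For each control state $q$, one step of the machine is described by a positive
combination $\Delta_q$ of two kinds of conditions on the registers $r_1,\dots,r_k$.
These are tests $r_i\in U$, and \emph{successors} $(q',f_1,\dots,f_k)$, which
assert that $(q',f_1(r_1),\dots,f_k(r_k))$ is accepting. The tests guard the
successors, so that only those of the current configuration matter. The
combinations $\Delta_q$ depend only on the machine, and the input determines the
interpretation of the set and function names. Add an initial successor $s_0$, whose
functions are constant and produce the initial configuration.

Search $\Phi$ for a system $S$ such that $S^\circ$ has a $k$-relay, say along the
closed walk $P_0,P_1,\dots,P_m=P_0$. Token $i$ will hold register $i$. For each
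successor $s=(q,f_1,\dots,f_k)$, create copies $P_0^s,\dots,P_{m-1}^s$. Consider
the transfer out of $P_j$. For each token $i$ that moves in it, along a path
$w_0,\dots,w_r$, take the expressions
\[ [f(w_0)=w_1],\ [w_1=w_2],\ \dots,\ [w_{r-1}=w_r], \]
where $f=f_i$ if this is the first move of token $i$ in the relay, and $f=\id$
otherwise. Let $\Gamma$ be the conjunction of all these expressions. The paths are
disjoint and continue inside $Y_{P_j}$. So, given the formal variables, exactly one
assignment to the remaining path vertices satisfies $\Gamma$.

Give $P_j^s$ the matrix $\Gamma\wedge\Delta$ if $Q_{P_j}=\exists$, and
$\overline\Gamma\vee\Delta$ otherwise. For $j<m-1$, the expression $\Delta$ is the
next call of the relay, redirected to $P_{j+1}^s$. For $j=m-1$, it is $\Delta_q$,
where each successor $s'$ becomes the last call of the relay redirected to
$P_0^{s'}$, and each test on $r_i$ is applied to the last vertex of the path of
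token $i$. That vertex reaches a literal: it is carried along the relay to the
place where the token first moves, and there it is an endpoint of an edge.

Suppose that the tokens of $P_0$ hold $r_1,\dots,r_k$, and that
$(q,f_1(r_1),\dots,f_k(r_k))$ is a reachable configuration. Then $P_0^s$ is true if
and only if this configuration is accepting, whatever the values of the other
variables. This follows from (F1) by induction on the height of the computation
tree. Finally, connect the goal to $P_0^{s_0}$ by fresh copies along a walk. Since
the functions of $s_0$ are constant, the quantifiers on that walk are vacuous.
Lemmas~\ref{lem:tests} and~\ref{lem:variant} now give an FPT-reduction to
$\mc(\Phi)$.
\end{proof}

\section{Bounded flux}\label{sect:space}

In this section we show that flux governs the space needed for model checking.

\begin{theorem}\label{thm:space}
There is an algorithm that decides whether $\relb\models S$ in space
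$f(S)|\relb|^{O(k+1)}$, where $k=\flux(S)$ and $f$ is computable.
\end{theorem}

The proof first converts the absence of relays into small cuts. For a set $A$ of
items of $M_P$, let $\partial A$ be the set of variables that occur in an item of
$A$, and that also occur in $X_P$ or in an item of $M_P$ outside $A$. For any set
$\Pi$ of variables, the function $\lambda(A)=|\partial A\setminus\Pi|$ satisfies
\begin{align}
\lambda(A\cup A')+\lambda(A\cap A')&\leq\lambda(A)+\lambda(A'),\label{eq:sub}\\
\lambda(A\setminus A')+\lambda(A'\setminus A)&\leq\lambda(A)+\lambda(A').\label{eq:posi}
\end{align}
Indeed, $\lambda$ is the cut function of a hypergraph with one hyperedge for each
variable outside $\Pi$. Its vertices are the items and one extra vertex for $X_P$.

Consider a step of a closed walk, at a predicate $P$. A variable of $V_P$ is
\emph{persistent} at this step if it is carried forever when the walk is repeated.
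Persistent variables are formal variables, since otherwise the repetitions would
produce unboundedly many variables that are carried simultaneously. A system has
\emph{$k$-cuts} if every closed walk has a step, by a call $\alpha$ of $M_P$, and a
set $A\ni\alpha$ of items of $M_P$, such that $\partial A$ contains at most $k$
variables that are not persistent at that step.

\begin{lemma}\label{lem:cuts}
A normal system of flux at most $k$ has $k$-cuts.
\end{lemma}

\begin{proof}
Suppose that a closed walk has no such step. Repeat it to get predicates
$P_0,P_1,\dots$, and rename variables so that each call is an inclusion and all
quantified variables are fresh. Delete the persistent variables. Let $X_i$, $Y_i$,
$V_i$ and $G_i$ be what remains of the variable sets and the link graph of $P_i$.
By normality, the variables of each item form a clique of $G_i$. In particular,
$X_{i+1}$ is a clique of $G_i$.

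Let $T$ be a set of at most $k$ variables. We claim that $G_i-T$ has a path from
$X_i$ to $X_{i+1}$. If not, let $L$ be the set of vertices reachable from
$X_{i+1}\setminus T$ in $G_i-T$; it is disjoint from $X_i$. Let $A$ consist of the
current call and all items that meet $L$. A non-persistent variable of an item of
$A$ lies in $T$ or in $L$, and no variable of $L$ lies in $\partial A$. So
$\partial A$ has at most $k$ non-persistent variables, which is a contradiction.

These paths can be joined inside the cliques $X_{i+1}$. By Menger's theorem, for
every $n$ the graph $G_0\cup\dots\cup G_{n-1}$ has $k+1$ disjoint paths from $X_0$
to $X_n$. By taking shortcuts, we may assume that they have no chords. Each $X_i$
separates the earlier graphs from the later ones. At time $i$, put one token on the
last vertex of each path that lies in $X_i$. From there on, the path avoids $X_i$
and stays in the later graphs. It cannot leave $V_i$ before its last vertex in
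$X_{i+1}$, since leaving and returning through the clique $X_{i+1}$ would give a
chord. So this segment is a path of $G_i$ whose vertices after the first lie in
$Y_i$. The $k+1$ segments form a transfer.

By periodicity, there is a bound $b$ on the number of steps for which a
non-persistent variable is carried. So each token moves at least once in any $b+1$
consecutive steps. For large $n$, there are two times more than $b$ steps apart, at
the same step of the closed walk, at which the tokens sit on the same formal
variables. This gives a $(k+1)$-relay, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
By Theorem~\ref{thm:normal} and Lemma~\ref{lem:cuts}, we may assume that $S$ has
$k$-cuts. We describe a recursive procedure that evaluates a given position of any
system with $k$-cuts. In the recursion we allow \emph{oracle items} in place of
literals. An oracle item has a set of variables, and its truth value is computed by
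a subroutine that may read stored data. The recursion is on the largest number of
formal variables of a predicate. It has four stages.

\emph{1. Folding.} For each $P$, let $\mathcal U_P$ be the union of all sets $A$ of
items of $M_P$ with $|\partial A|\leq k$. If two such sets overlap, then
by~\eqref{eq:posi} we can remove the overlap from one of them and keep the bound.
So $\mathcal U_P$ has a partition into non-empty sets $A_1,\dots,A_m$ with
$|\partial A_i|\leq k$. Choose one with as many parts as possible.

Suppose that $Q_P=\exists$; the other case is dual. Put $M_P$ into disjunctive
normal form. The variables of $A_i$ outside $\partial A_i$ are quantified and occur
in no item outside $A_i$. So in each disjunct we can push their quantifiers onto
the conjunction of the items from $A_i$, and name the result by a new \emph{small}
predicate with formal variables $\partial A_i$. By (F2), this preserves the
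meaning.

\emph{2. Certificates.} Call the positions of small predicates \emph{checkpoints}.
There are at most $f(S)|B|^k$ of them. A \emph{certificate} consists of a set $W$
of checkpoints and, for each $c$ that is in $W$ or is the given starting position,
a set $J(c)$ of pairs $(c',p)$, where $c'\in W$ and $p$ is a priority. It is
\emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(i)] In the graph with an edge $c\to c'$ of label $p$ for each
$(c',p)\in J(c)$, the largest label on every cycle is even.
\item[(ii)] From each such $c$, Eve wins the \emph{truncated game}. This is the
usual game, except that it stops at the next checkpoint $c'$, and Eve wins there if
$(c',p)\in J(c)$, where $p$ is the largest priority seen since $c$.
\end{enumerate}
If there is a valid certificate, Eve wins by composing her strategies for the
truncated games. Conversely, take a positional winning strategy. Let $W$ consist of
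the checkpoints that can be reached under it, and let $J(c)$ consist of the pairs
that can occur next after $c$. This certificate is valid, since every cycle gives
an infinite play that is consistent with the strategy. We try all certificates in
turn. Storing one and checking (i) take space $f(S)|\relb|^{O(k+1)}$.

\emph{3. The truncated game.} Evaluate its first round by exhaustive search. The
rest is the game of a system $S_2$. Its predicates are the pairs $(P,p)$, where $P$
is a predicate that is not small and $p$ records the largest priority so far. Calls
to small predicates become oracle items that consult $J(c)$. We claim that every
closed walk of $S_2$ has a persistent variable, and that $S_2$ has $k$-cuts.

A closed walk of $S_2$ projects to a closed walk of $S$ with the same persistent
variables, and none of its calls lies in a set $\mathcal U_P$. Take the step, the
call $\alpha$ and the set $A$ given by the $k$-cuts of $S$. Let $\Pi\subseteq X_P$
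be the set of persistent variables at that step, and let
$\lambda(\cdot)=|\partial(\cdot)\setminus\Pi|$. We have $\lambda(A)\leq k$, while
$|\partial A|>k$ because $\alpha\notin\mathcal U_P$. So $\Pi\neq\emptyset$.

Suppose that $A$ splits a part $A_i$, and that both $A\cup A_i$ and
$A\setminus A_i$ have larger $\lambda$-value than $A$. By~\eqref{eq:sub}
and~\eqref{eq:posi}, both $A_i\cap A$ and $A_i\setminus A$ have smaller
$\lambda$-value than $A_i$. Any variable of $\Pi$ in the boundary of one of these
two sets is in $\partial A_i$. So both have boundaries of size less than
$|\partial A_i|$, which contradicts the choice of the partition. We can therefore
replace $A$ by $A\cup A_i$ or by $A\setminus A_i$ without increasing $\lambda$, and
without losing $\alpha$. After doing this for all $i$, the set $A$ splits no part.
The corresponding set of items of $S_2$ has its boundary inside $\partial A$. This
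proves the claim.

\emph{4. Freezing.} Treat the strongly connected components of the call graph of
$S_2$ separately. A call that leaves a component becomes an oracle item, which is
evaluated by applying this stage to the later component. A component without a
closed walk is evaluated by exhaustive search.

Let $\mathcal C$ be a component with a closed walk. For $P\in\mathcal C$, let $I_P$
be the set of formal variables that are carried by every walk in $\mathcal C$ from
$P$. This set is non-empty. To see this, take a closed walk at $P$ that carries as
few variables of $X_P$ as possible. It carries at least one, by Stage~3. If it
carried some variable to a variable outside $I_P$, we could extend it so as to lose
that variable and then return to $P$, which would contradict minimality.

Every call in $\mathcal C$ from $P$ to $R$ carries $I_P$ injectively into $I_R$. By
strong connectivity, these maps are bijections. So throughout a play in
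$\mathcal C$, the values of the variables in $I_P$ are a permutation of their
initial values. Store the initial values, index the predicates by the permutation,
and delete $I_P$ from the formal variables. Literals and oracle items become oracle
items in the remaining variables. The resulting system has $k$-cuts, since
boundaries have only shrunk and the other variables are carried as before. Each of
its predicates has fewer formal variables than the predicate it came from, so we
can evaluate it recursively.

The nesting depth of all invocations, including those of oracles, is bounded by a
computable function of $S$. So is the size of every system that is constructed.
Each invocation stores one certificate and a number of elements bounded by such a
function. The stated space bound follows.
\end{proof}

\section{Discussion: Relation to the First-Order Classification}
\label{sect:discussion}

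Chen defines thickness by converting a sentence into a positive combination of
\emph{layered} sentences. A layered sentence with non-empty quantifier blocks can
be read as a recursion-free system with one equation for each block. By induction,
all formal variables of such a system are linked, and each $Y_P$ is a single
component with neighborhood $X_P$. The graph $H_{P,Y_P}$ is then the graph of the
hypergraph in Chen's definition of local thickness. So the two measures agree on
layered sentences, and Theorem~\ref{thm:rewrite} extends Chen's bound on the number
of variables from first-order logic to LFP. Recursion-free systems have flux $0$,
so the third case of Theorem~\ref{thm:main} is specific to recursion.

The closure conditions do differ. Transformation $(\zeta)$ can duplicate a call,
and can introduce a disjunction into a purely conjunctive matrix. Therefore
Theorem~\ref{thm:main} does not reprove Chen's lower bound for every set that is
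graph-like in the sense of~\cite{Chen}. For the same reason, our lower bounds do
not apply to sets that consist only of linear Datalog programs, although
Theorems~\ref{thm:rewrite} and~\ref{thm:space} do. We leave the classification of
such sets open. We have also made no attempt to bound the size of the rewritten
system, and each step of our algorithm may increase it at least exponentially.

\begin{thebibliography}{99}\small

\bibitem{AW} I.~Adler and M.~Weyer. Tree-width for first order formulae.
\emph{Logical Methods in Computer Science} 8(1), 2012.

\bibitem{ABMS} A.~Amarilli, P.~Bourhis, M.~Monet and P.~Senellart. Evaluating
Datalog via tree automata and cycluits. \emph{Theory of Computing Systems} 63,
2019.

\bibitem{CJKLS} C.~Calude, S.~Jain, B.~Khoussainov, W.~Li and F.~Stephan. Deciding
parity games in quasipolynomial time. \emph{STOC}, 2017.

\bibitem{CKS} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{Journal of
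the ACM} 28(1), 1981.

\bibitem{Chen} H.~Chen. The tractability frontier of graph-like first-order query
sets. arXiv:1407.3429, 2014; \emph{Journal of the ACM} 64, 2017.

\bibitem{CD} H.~Chen and V.~Dalmau. Decomposing quantified conjunctive (or
disjunctive) formulas. \emph{LICS}, 2012.

\bibitem{CM} H.~Chen and S.~Mengel. Optimally rewriting formulas and database
queries: a confluence of term rewriting, structural decomposition, and complexity.
\emph{ICDT}, 2024; arXiv:2411.10229.

\bibitem{CGKV} S.~Cosmadakis, H.~Gaifman, P.~Kanellakis and M.~Vardi. Decidable
optimization problems for database logic programs. \emph{STOC}, 1988.

\bibitem{EJ} E.~A.~Emerson and C.~Jutla. Tree automata, mu-calculus and
determinacy. \emph{FOCS}, 1991.

\bibitem{FJKPW} C.~Fattebert, Z.~Jiang, C.~Koch, R.~Pichler and Q.~Wang. Size
bound-adorned Datalog. arXiv:2603.15425, 2026.

\bibitem{FR} D.~Figueira and V.~Ramanathan. When is the evaluation of extended CRPQ
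tractable? \emph{PODS}, 2022.

\bibitem{FG} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}.
Springer, 2006.

\bibitem{Gradel} E.~Gr\"adel. Finite model theory and descriptive complexity. In
\emph{Finite Model Theory and Its Applications}. Springer, 2007.

\bibitem{Grohe} M.~Grohe. The complexity of homomorphism and constraint
satisfaction problems seen from the other side. \emph{Journal of the ACM} 54(1),
2007.

\bibitem{GSS} M.~Grohe, T.~Schwentick and L.~Segoufin. When is the evaluation of
conjunctive queries tractable? \emph{STOC}, 2001.

\bibitem{KAI} T.~Kasai, A.~Adachi and S.~Iwata. Classes of pebble games and
complete problems. \emph{SIAM Journal on Computing} 8(4), 1979.

\bibitem{KV} P.~Kolaitis and M.~Vardi. Conjunctive-query containment and constraint
satisfaction. \emph{Journal of Computer and System Sciences} 61(2), 2000.

\bibitem{NRSU} J.~Naughton, R.~Ramakrishnan, Y.~Sagiv and J.~Ullman. Argument
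reduction by factoring. \emph{Theoretical Computer Science} 146, 1995.

\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. On the complexity of database
queries. \emph{Journal of Computer and System Sciences} 58(3), 1999.

\bibitem{RS} N.~Robertson and P.~Seymour. Graph minors V. Excluding a planar graph.
\emph{Journal of Combinatorial Theory, Series B} 41(1), 1986.

\bibitem{Vardi} M.~Vardi. On the complexity of bounded-variable queries.
\emph{PODS}, 1995.

\bibitem{Wal} I.~Walukiewicz. Pushdown processes: games and model-checking.
\emph{Information and Computation} 164(2), 2001.

\end{thebibliography}

\end{document}
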